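\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}

\def\e{\varepsilon}
\def\P{\mathcal{P}}
\def\Q{\mathcal{Q}}
\def\m{\mathfrak{m}}
\def\E{\mathbb{E}}
\def\Hc{\overline{H}}
\def\Hw{\overline{Hv}}
\def\hc{\overline{h}}
\def\hw{\overline{hv}}

\newtheorem{observation}{Observation}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{Weighted Approach to Shannon Entropy Rate:\\ the Sharp Factor $e/(e-1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The weighted and the classical entropy of a cover are equal, so random lossy coding of a single letter is never cheaper than coding by partitions. We determine how much of this equality survives when a stationary source is coded letter by letter and the cost is the entropy rate. For Shannon entropy the classical rate is at most $e/(e-1)$ times the weighted one. This factor is optimal already for second-order Markov sources on finite alphabets. For Markov sources of order $r$ on $N$ letters, the largest difference of the two rates grows as $\log\min\{N,r\log N\}$, up to multiplicative and additive constants. For R\'enyi entropy of any order $\alpha\in(0,\infty)\setminus\{1\}$, the weighted rate can stay bounded while the classical one tends to infinity.
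\end{abstract}

\textbf{Keywords: } entropy rate, weighted entropy, Markov source, random coding, correlation gap

\section{Introduction}

Entropy measures the number of bits needed to store data. In lossy compression the permitted error can be described by a cover $\Q$ of the data space $X$: a letter may be replaced by the name of any set of $\Q$ which contains it. A deterministic code is then a partition $\P$ finer than $\Q$. If the letters have distribution $\mu$, the optimal cost is
$$
H(\mu;\Q)=\inf_{\P\prec\Q}\Big(-\sum_{P\in\P}\mu(P)\log\mu(P)\Big),
$$
a version of the $\e$-entropy studied by \citet{PR}. All logarithms are to base 2.

\citet{ST1} introduced the weighted entropy $Hv(\mu;\Q)$, in which the measure $\mu$ is divided among the sets of $\Q$. It is the optimal cost of a random code, which may treat two occurrences of the same letter differently. They proved that
\begin{equation}\label{equal}
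Hv(\mu;\Q)=H(\mu;\Q).
\end{equation}
The equality was extended to R\'enyi entropy by \citet{ST2}. \citet{Sm} proved it for all entropies $f(\sum g(\mu(P)))$ satisfying a natural concavity condition, among them the Tsallis entropy.

These results concern one letter, or a source without memory. If the letters are dependent, the coded sequence can be compressed further, and the cost of the code is the entropy rate of its output, as in \citet{NG}. We obtain a classical rate $\Hc$ and a weighted rate $\Hw$. In both cases the coder sees only the current letter. This distinguishes $\Hc$ from the dynamical entropy of a cover of \citet{Ro}, where a partition may depend on the whole trajectory.

The closest earlier work we know of is on clustering and on aggregation of Markov chains. \citet{GA} showed that deterministic maps are optimal in several clustering problems. They also found numerically a three-letter example in which a random map, applied to both members of a pair, retains more mutual information than any deterministic one (see also \citealp{ABG}). Entropy rates of deterministic functions of Markov chains were studied by \citet{Bi} and \citet{GT}, among others. We are not aware of an earlier comparison of $\Hc$ and $\Hw$.

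In this paper we show that \eqref{equal} fails for sources with memory, and that for Shannon entropy it is replaced by
$$
\Hw\le\Hc\le\frac{e}{e-1}\,\Hw
$$
for every stationary source, with the best possible constant (Theorem \ref{main}). The number $e/(e-1)$ is known as the correlation gap of monotone submodular functions \citep{CCPV,ADSY}, and our upper estimate adapts the differential inequality of \citet{CCPV}. The extremal function $\min\{1,|A|\}$ is known as well \citep[Example 3]{ADSY}. To prove sharpness we construct a source which exhibits this extremal behaviour against every partition at once.

Next we find the order of growth of the largest difference $\Hc-\Hw$ for Markov sources (Theorem \ref{markov}). For ordinary Markov chains with $N$ states it is $\log\log N$. Finally, we show that among the R\'enyi entropies of finite positive order only the Shannon entropy admits a comparison of the two rates up to a constant factor (Theorem \ref{renyi}).

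\section{Weighted Approach to Entropy Rate}

Let $(X,\Sigma)$ be a measurable space and let $\Q\subset\Sigma$. A \emph{source} is a stationary sequence $\xi=(\xi_i)$ of random elements of $X$, and $\mu$ denotes the distribution of $\xi_1$. A \emph{partition} is a countable family of disjoint measurable sets whose union has full measure. We write $\P\prec\Q$ if each set of $\P$ is contained in a set of $\Q$. The \emph{multiplicity} of $\Q$ is the largest number of its sets with a common point. The Shannon entropy of a discrete random variable is denoted by $S(\cdot)$. We put $[n]=\{1,\ldots,n\}$ and $Y_A=(Y_i)_{i\in A}$.

Following \citet{Sm}, let $W(\mu;\Q)$ be the set of families of measures $\m=(\m_Q)_{Q\in\Q}$ with $\m_Q(X\setminus Q)=0$ and $\sum_Q\m_Q=\mu$. Only countably many $\m_Q$ are nonzero. Their densities $w_Q=d\m_Q/d\mu$ can be chosen to vanish outside $Q$, and they sum to 1 almost everywhere. The \emph{output} of the code $\m$ is the stationary sequence $Y=(Y_i)$ whose terms are independent given $\xi$, with
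$$
\Pr(Y_i=Q\mid\xi)=w_Q(\xi_i).
$$

\begin{definition}\label{def}
Let $\P(x)$ be the set of the partition $\P$ which contains $x$. We put
$$
\hc(\xi;\P):=\lim_{n\to\infty}\frac1nS\big(\P(\xi_1),\ldots,\P(\xi_n)\big),\qquad
\hw(\xi;\m):=\lim_{n\to\infty}\frac1nS(Y_{[n]}).
$$
The \emph{classical} and the \emph{weighted entropy rate} of $\Q$ are
$$
\Hc(\xi;\Q):=\inf_{\P\prec\Q}\hc(\xi;\P),\qquad
\Hw(\xi;\Q):=\inf_{\m\in W(\mu;\Q)}\hw(\xi;\m),
$$
where $\inf\emptyset=\infty$. For $\alpha\in(0,\infty)\setminus\{1\}$ we define $\Hc_\alpha$ and $\Hw_\alpha$ in the same way, using upper limits and the R\'enyi entropy $S_\alpha(Z)=\frac1{1-\alpha}\log\sum_z\Pr(Z=z)^\alpha$.
\end{definition}

For independent letters these are the one-letter quantities, so the classical and weighted versions agree. We omit the arguments $(\xi;\Q)$ when they are clear.

A \emph{selector} is a measurable map $\pi$ with countably many values in $\Q$, defined almost everywhere on $X$, such that $x\in\pi(x)$.

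\begin{observation}\label{selectors}
The infima defining $\Hc$ and $\Hc_\alpha$ may be restricted to partitions into fibres of selectors. In particular $\Hw\le\Hc$. For every selector $\pi$ and every $n$,
\begin{equation}\label{fekete}
n\Hc\le S\big(\pi(\xi_1),\ldots,\pi(\xi_n)\big).
\end{equation}
\end{observation}

\begin{proof}
The fibres of a selector form a partition finer than $\Q$. Every $\P\prec\Q$ refines such a partition, and merging values increases neither $S$ nor $S_\alpha$. A selector is a code whose densities take only the values 0 and 1. Finally, by subadditivity the Shannon limits in Definition \ref{def} are infima over $n$.
\end{proof}

Our examples are built from independent words. Let $X$ be finite and contain a letter $\#$ such that $\{\#\}$ is the only set of $\Q$ containing it. Let $U$ be a random word of finite mean length, which begins with $\#$ and contains no other $\#$. The source \emph{generated by} $U$ is the stationary version of the concatenation of independent copies of $U$. It is ergodic. Given a code, we write $U'$ for the word obtained by coding the letters of $U$.

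\begin{observation}\label{words}
For the source generated by $U$, the output of any code has Shannon entropy rate $S(U')/\E|U|$. If the length $|U|$ is constant, its R\'enyi entropy rate is $S_\alpha(U')/|U|$.
\end{observation}

\begin{proof}
The output is a concatenation of independent copies of $U'$, whose beginnings are marked by the symbol $\{\#\}$. The map induced by the two-sided shift on the event $Y_0=\{\#\}$ is therefore a Bernoulli shift of entropy $S(U')$, and this event has probability $1/\E|U|$. By the formula of \citet{Ab}, the entropy of the ergodic shift is the product of these two numbers.

Let $|U|$ be constant. Then $Y_{[n]}$ determines its first $\lfloor n/|U|\rfloor-1$ complete words, and is determined by them together with a variable whose number of values is bounded in $n$. Adjoining a variable with $M$ values raises $S_\alpha$ by at most $\log M$, and $S_\alpha$ is additive for independent variables.
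\end{proof}

We also use the usual consequence of the Kraft and Gibbs inequalities. Suppose that a variable is described by successive choices from finite lists, and that each list, as well as the moment of stopping, is determined by the earlier choices. Then its entropy is at most the expected sum of the logarithms of the lengths of the lists. The same holds for conditional entropy when the lists also depend on the condition.

\section{Comparison between classical and weighted entropy rate}

We first estimate $\Hc$ from above and then construct sources for which the estimate is asymptotically attained. For $k\ge2$ let
$$
c_k:=\frac1{1-(1-1/k)^k}.
$$
Thus $c_2=4/3$ and $c_k$ increases to $e/(e-1)$.

\begin{prop}\label{upper}
For every source and every $\m\in W(\mu;\Q)$ we have $\Hc\le\frac e{e-1}\hw(\xi;\m)$. If the multiplicity of $\Q$ is at most $k$, then also $\Hc\le c_k\hw(\xi;\m)+1$.
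\end{prop}

\begin{proof}
We may assume that $S(Y_1)<\infty$. Fix $n$. For $t\in[0,1]$ let $\E_t$ denote the average over a random set $A\subset[n]$ which contains each index independently with probability $t$. The polynomial $\Phi(t):=\E_tS(Y_A)$ satisfies $\Phi(0)=0$ and $\Phi(1)=S(Y_{[n]})$. Differentiating with respect to the probability of each index separately, we get
\begin{equation}\label{derivative}
\Phi'(t)=\sum_{i=1}^n\E_tS(Y_i\mid Y_{A\setminus\{i\}}).
\end{equation}

Let $Q_1,Q_2,\ldots$ be the sets with $\m_Q\ne0$, and let $(v_Q)$ be the densities of a code which uses only these sets. For $\omega\in[0,1)$ we define a selector by
$$
\pi_\omega(x)=Q_j\quad\text{if}\quad\sum_{l<j}v_{Q_l}(x)\le\omega<\sum_{l\le j}v_{Q_l}(x).
$$
Take $\omega$ uniformly distributed and independent of $(\xi,Y)$, and put $Z_i:=\pi_\omega(\xi_i)$. By \eqref{fekete}, for every $A\subset[n]$,
\begin{equation}\label{basic}
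n\Hc\le S(Z_{[n]}\mid\omega)\le S(Z_{[n]})\le S(Y_A)+\sum_{i=1}^nS(Z_i\mid Y_A).
\end{equation}

First choose $v=w$. The pairs $(Z_i,Y_{A\setminus\{i\}})$ and $(Y_i,Y_{A\setminus\{i\}})$ then have the same distribution. Hence $S(Z_i\mid Y_A)\le S(Y_i\mid Y_{A\setminus\{i\}})$. Averaging \eqref{basic} and using \eqref{derivative}, we obtain
$$
n\Hc\le\Phi(t)+\Phi'(t).
$$
We multiply by $e^t$ and integrate over $[0,1]$, which gives $(e-1)n\Hc\le eS(Y_{[n]})$. The first claim follows as $n\to\infty$.

Now let the multiplicity be at most $k$, and fix $t<1$. We choose
$$
v_Q:=\frac1D\cdot\frac{w_Q}{1-tw_Q},\qquad
D:=\sum_Q\frac{w_Q}{1-tw_Q}\ge\frac1{1-t\sum_Qw_Q^2}\ge\frac1{1-t/k}.
$$
The two inequalities follow from Jensen's inequality and from $\sum_Qw_Q^2\ge1/k$. Consequently,
\begin{equation}\label{tilt}
(1-tw_Q)v_Q\le(1-t/k)w_Q.
\end{equation}
Fix $i$ and $B\subset[n]\setminus\{i\}$. Let $p(Q):=\Pr(Y_i=Q\mid Y_B)$ and $\ell(Q):=-\log p(Q)\ge0$. The Gibbs inequality, applied with the distributions $p$ and $\frac12p+\frac12\delta_{Y_i}$, gives
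$$
S(Z_i\mid Y_B)\le\E\,\ell(Z_i),\qquad
S(Z_i\mid Y_B,Y_i)\le1+\E\big[\mathbf 1_{Z_i\ne Y_i}\,\ell(Z_i)\big].
$$
Given $(\xi,Y_B)$, the variables $Z_i$ and $Y_i$ are independent, with distributions $v(\xi_i)$ and $w(\xi_i)$. Thus, by \eqref{tilt},
\begin{align*}
(1-t)S(Z_i\mid Y_B)+tS(Z_i\mid Y_B,Y_i)
&\le1+\E\sum_Q\big(1-tw_Q(\xi_i)\big)v_Q(\xi_i)\,\ell(Q)\\
&\le1+(1-t/k)\,S(Y_i\mid Y_B).
\end{align*}
We use this with $B=A\setminus\{i\}$ in the average of \eqref{basic} and get
$$
n(\Hc-1)\le\Phi(t)+(1-t/k)\Phi'(t).
$$
After multiplication by $(1-t/k)^{-k-1}$, the right side is the derivative of $(1-t/k)^{-k}\Phi(t)$. Integration yields $n(\Hc-1)\le c_kS(Y_{[n]})$, which proves the second claim.
\end{proof}

In the following source a letter occurs $k$ times in a word and can be coded in $k$ ways. Each way discloses the letter at exactly one of its occurrences. A selector therefore always discloses it, whereas a random code may avoid doing so at all $k$ occurrences.

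\begin{example}\label{rooks}
Let $k\ge2$ and $q\ge2k$. The grid $[q]^k$ contains $L:=kq^{k-1}$ lines parallel to the axes. We list them as $l_1,\ldots,l_L$. A \emph{placement} is a set of
$$
m:=\lfloor q^{k-1}/(2k)\rfloor
$$
points of the grid, no two of which lie on the same line. For a placement $\theta$, let $a_j(\theta)$ be the point of $\theta$ on $l_j$, or a blank letter $*$ if there is none. We choose $\theta$ uniformly and consider the source generated by
$$
U=\#,\ (\theta,1),\ a_1(\theta),\ (\theta,2),\ a_2(\theta),\ \ldots,\ (\theta,L),\ a_L(\theta).
$$
The alphabet consists of $\#$, $*$, the points of the grid and the \emph{memory letters} $(\theta,j)$. The last two letters determine the conditional distribution of the next one given the whole past, so the source is Markov of order 2.

The cover $\Q$ consists of $\{\#\}$, $\{*\}$, the set of all memory letters, and the hyperplanes
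$$
\{x\in[q]^k:x_s=z\},\qquad s\in[k],\ z\in[q].
$$
Its multiplicity is $k$.
\end{example}

By the \emph{uniform code} we mean, here and below, the code which chooses with equal probabilities among the sets containing the given letter.

\begin{prop}\label{rookprop}
In Example \ref{rooks} there are at least $q^m$ placements. For every selector the word $U'$ determines $\theta$, and hence $S(U')\ge m\log q$. For the uniform code,
$$
S(U')\le\frac m{c_k}\log q+L\log(k+1).
$$
\end{prop}

\begin{proof}
Choose the points of a placement one after another. The points already chosen exclude at most $mkq\le q^k/2$ points. So the number of placements is at least $(q^k/2)^m/m!\ge(q^k/(2m))^m\ge q^m$.

Suppose that $a_j(\theta)=x$ is coded by the hyperplane which fixes the coordinate $s$. If the direction of $l_j$ is not $s$, this hyperplane contains $l_j$ and is determined by $j$ and $s$. If the direction is $s$, the hyperplane meets $l_j$ exactly in $x$. In this case we say that $l_j$ \emph{discloses} $x$.

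A selector uses the same $s$ at all $k$ lines through $x\in\theta$, so one of these lines discloses $x$. Therefore $\theta$ is the set of disclosed points, which can be read from $U'$.

For the uniform code, each of the $k$ lines through $x\in\theta$ discloses it independently with probability $1/k$. The expected number of disclosed points is $m/c_k$. To describe $U'$, we first record for every line either a blank or the coordinate $s$. This costs $L\log(k+1)$ bits and determines the output except at the disclosing lines. We go through these in order. If a point already described lies on the current line, it is the point of $\theta$ on that line. Otherwise we give the position of this point on the line, using $\log q$ bits. Each disclosed point is paid for once, which proves the estimate.
\end{proof}

Together the two propositions give our main result.

\begin{theo}\label{main}
For every stationary source $\xi$ and every $\Q\subset\Sigma$,
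$$
\Hw(\xi;\Q)\le\Hc(\xi;\Q)\le\frac e{e-1}\,\Hw(\xi;\Q).
$$
If the multiplicity of $\Q$ is at most $k$, where $k\ge2$, then also
$$
\Hc(\xi;\Q)\le c_k\,\Hw(\xi;\Q)+1.
$$
Neither $e/(e-1)$ nor $c_k$ can be replaced by a smaller factor, even if an arbitrary additive constant is allowed and $\xi$ is an ergodic Markov source of order 2 on a finite alphabet.
\end{theo}

\begin{proof}
The inequalities follow from Observation \ref{selectors} and Proposition \ref{upper}. Let $0<\gamma<c_k$. By Observation \ref{words} and Proposition \ref{rookprop}, the source of Example \ref{rooks} satisfies
$$
\Hc-\gamma\Hw\ge\frac{(1-\gamma/c_k)\,m\log q-\gamma L\log(k+1)}{2L+1}.
$$
As $q\to\infty$ we have $m/L\to1/(2k^2)$, so the right side tends to infinity. Every $\gamma<e/(e-1)$ is smaller than some $c_k$, which completes the proof.
\end{proof}

\section{Weighted entropy rate of Markov sources}

The memory letters make the alphabet of Example \ref{rooks} very large. We now show that a large gap requires a very large alphabet when the order of the source is small. For $N\ge2$ and $r\ge1$, let $\Gamma(N,r)$ be the supremum of $\Hc-\Hw$ over all stationary Markov sources of order $r$ on at most $N$ letters and all covers of their alphabets.

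\begin{prop}\label{markovupper}
We have $\Gamma(N,r)\le\log\min\{N,r\log N\}+2$.
\end{prop}

\begin{proof}
The bound $\Hc\le\log N$ is clear. Fix a code $\m$ and a number $n$. Draw a selector $\pi$, independently of $\xi$, by choosing the values $\pi(x)$ independently with distributions $w(x)$. Let $\tau(i):=\min\{j\ge1:\xi_j=\xi_i\}$. Then $(\pi(\xi_i))_{i\in[n]}$ has the same distribution as $(Y_{\tau(i)})_{i\in[n]}$. There are at most $n^n$ possible maps $\tau$ on $[n]$, so \eqref{fekete} gives
$$
n\Hc\le S\big((Y_{\tau(i)})_{i\in[n]}\big)\le S(Y_{[n]})+n\log n.
$$
Next we condition on the hidden state, as in \citet{Bi}. Extend $(\xi,Y)$ to all integer times and put $\zeta:=(\xi_{1-r},\ldots,\xi_0)$. By the Markov property,
$$
S(Y_{[n]}\mid\zeta)=S(Y_{[n]}\mid\zeta,Y_0,Y_{-1},\ldots)\le S(Y_{[n]}\mid Y_0,Y_{-1},\ldots)=n\,\hw(\xi;\m).
$$
Since $S(\zeta)\le r\log N$, we obtain $\Hc\le\hw(\xi;\m)+\log n+(r\log N)/n$. It remains to take $n=\lceil r\log N\rceil$.
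\end{proof}

For $r=1$ a new construction is needed. After visiting a letter the chain forgets how it got there, so we cannot schedule the repetitions as in Example \ref{rooks}. Instead we sample the rows of a random table with replacement.

\begin{example}\label{table}
Let $q\ge2$ and $K:=q^2$. A \emph{table} $\theta$ has $K$ rows, six columns named $a,b,1,2,3,4$, and entries $\theta(i,s)\in[q]$. A \emph{view} is one of the sets of columns
$$
\{a,1,2\},\quad\{a,3,4\},\quad\{b,1,3\},\quad\{b,2,4\}.
$$
The states of the chain are $\#$, the triples $(\theta,i,V)$ and the pairs $(\theta,i)$, where $\theta$ is a table, $i$ a row and $V$ a view. There are $1+5Kq^{6K}$ states. Define $\beta$ by $\beta/(1-\beta)=K/64$. The transitions are as follows:
\begin{itemize}
\item from $\#$, with probability $\beta$ to a uniformly chosen triple, and otherwise to $\#$;
\item from $(\theta,i,V)$ to $(\theta,i)$;
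\item from $(\theta,i)$, with probability $\beta$ to $(\theta,i',V')$ with $(i',V')$ chosen uniformly, and otherwise to $\#$.
\end{itemize}
The chain is irreducible and aperiodic. The cover consists of $\{\#\}$ and the sets
$$
\{(\theta,i,V):\theta(i,\cdot)|_V=z\}\quad\text{for a view $V$ and } z\in[q]^V,
$$
$$
\{(\theta,i):\theta(i,s)=z\}\quad\text{for } s\in\{a,b\} \text{ and } z\in[q].
$$
Its multiplicity is 2. The only decision of the coder is whether to display the column $a$ or $b$ in a state $(\theta,i)$.
\end{example}

\begin{prop}\label{tableprop}
In Example \ref{table} we have $\Hc-\Hw\ge\kappa\log q-C$, where $\kappa,C>0$ are absolute constants.
\end{prop}

\begin{proof}
The source is generated by the word
$$
U=\#,\ (\theta,I_1,V_1),\ (\theta,I_1),\ \ldots,\ (\theta,I_T,V_T),\ (\theta,I_T).
$$
Here $\theta$, $T$ and all $I_t$, $V_t$ are independent, $\theta$, $I_t$, $V_t$ are uniform, and $\Pr(T\ge j)=\beta^j$. In particular $\E T=K/64$ and $\E T^2=O(K^2)$.

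Let $s_t\in\{a,b\}$ be the decision of the coder in round $t$, and let $A_t:=V_t\cup\{s_t\}$. Knowing $U'$ is equivalent to knowing $T$ and, for every round, $V_t$, $s_t$ and the entries $\theta(I_t,\cdot)|_{A_t}$. We put
$$
J_t:=A_t\cap\bigcup_{t'<t,\ I_{t'}=I_t}A_{t'},\qquad\rho_t:=(|J_t|-2)^+\le2.
$$
Let $R$ be the sum of $\rho_t$ over the rounds which are second visits to their rows, and let $R'$ be the sum over third and later visits. At first visits $\rho_t=0$. For selectors and for the uniform code, $V_t$ is independent of $(T,s_t)$, so $\E\sum_t|A_t|=\frac72\E T$.

\emph{Step 1: the uniform code.} We describe $T$ in unary notation. For each round we use four bits to give $V_t$ and $s_t$, and to say whether it is a second visit with $\rho_t>0$. If it is not, we give all $|A_t|$ entries. If it is, we give the time of the first visit and the $|A_t|-|J_t|$ new entries. Since $\log T\le2\log q+T/K$, the latter costs at most $(|A_t|-\rho_t)\log q+T/K$. Hence
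\begin{equation}\label{tabup}
S(U')\le\big(\tfrac72\E T-\E R\big)\log q+O(K).
\end{equation}

\emph{Step 2: an arbitrary selector.} Let $I:=(T,I_1,\ldots,I_T)$. We estimate the three terms of
$$
S(U')=S(I)+S(U'\mid I)-S(I\mid U').
$$
First, $S(I)\ge2\,\E T\log q$. Second, given $I$, a value of $U'$ prescribes $\sum_t(|A_t|-|J_t|)$ different entries of $\theta$. Its conditional probability is at most the probability that $\theta$ has these entries, and so
$$
S(U'\mid I)\ge\E\sum_t(|A_t|-|J_t|)\log q.
$$

Third, given $U'$, we describe $I_1,I_2,\ldots$ in turn. In round $t$ we give $J_t$, using six bits. We then list the rows whose entries in the columns $J_t$ have all been displayed earlier and agree with those displayed in round $t$. This list is determined by $U'$, $I_1,\ldots,I_{t-1}$ and $J_t$, and it contains $I_t$. Its length is at most $D(I_t,J_t)$, where $D(i,J)$ is the number of rows of $\theta$ which agree with row $i$ in the columns $J$. For fixed $i$ and $J$,
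$$
\E D(i,J)\le1+q^{2-|J|}\le2q^{(2-|J|)^+}.
$$
Thus $G(i):=\sum_JD(i,J)q^{-(2-|J|)^+}$, summed over all 64 sets of columns, has mean at most 128. We have
$$
\log D(I_t,J_t)\le(2-|J_t|)^+\log q+\log G(I_t).
$$
As $\theta$ is independent of $I$, Jensen's inequality gives $\E[\log G(I_t)\mid I]\le7$. Therefore
$$
S(I\mid U')\le\E\sum_t(2-|J_t|)^+\log q+13\,\E T.
$$
Since $2-|J_t|-(2-|J_t|)^+=-\rho_t$, the three estimates yield
\begin{equation}\label{tablow}
S(U')\ge\big(\tfrac72\E T-\E R-\E R'\big)\log q-13\,\E T.
\end{equation}

\emph{Step 3: second visits.} Condition on $(\theta,I)$, and let $t'<t$ be the first two visits to some row. Their views are independent and uniform. Call a round \emph{full} if it displays both $a$ and $b$. There are three cases.
\begin{itemize}
\item The views are equal (probability $1/4$). Then $\rho_t=2$ if both rounds are full, and $\rho_t=1$ otherwise.
\item One view contains $a$ and the other contains $b$ (probability $1/2$). They share one numbered column, and $|J_t|$ is 1 plus the number of full rounds among the two. So $\rho_t=1$ if both are full, and $\rho_t=0$ otherwise.
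\item The views share no numbered column (probability $1/4$). Then $\rho_t=0$.
\end{itemize}
For the uniform code both rounds are full with probability $1/4$, independently of the views. The mean of $\rho_t$ is $\frac14+\frac34\cdot\frac14=\frac7{16}$.

A selector makes the same decision in both rounds, because they pass through the same state $(\theta,I_t)$. The rounds cannot both be full in the second case, and they are both full with probability $1/2$ in the first. The mean of $\rho_t$ is $\frac14+\frac18=\frac6{16}$.

\emph{Step 4: comparison.} A given row is visited at least $j$ times with probability $p^j$, where
$$
p=\frac{\beta/K}{\beta/K+1-\beta}=\frac1{65}.
$$
The expected number of second visits is $Kp^2$, and that of later visits is $Kp^3/(1-p)=Kp^2/64$. Hence $\E R=\frac7{16}Kp^2$ in \eqref{tabup}, while $\E R+\E R'\le(\frac6{16}+\frac1{32})Kp^2$ in \eqref{tablow}. The entropy of $U'$ for any selector exceeds its entropy for the uniform code by at least $\frac1{32}Kp^2\log q-O(K)$. We divide by $\E|U|=1+K/32$ and apply Observation \ref{words}.
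\end{proof}

We can now determine the growth of the gap in both parameters.

\begin{theo}\label{markov}
There are absolute constants $\kappa,C>0$ such that for all $N\ge2$ and $r\ge1$,
$$
\kappa\log\min\{N,r\log N\}-C\le\Gamma(N,r)\le\log\min\{N,r\log N\}+2.
$$
The lower bound holds already for ergodic sources and covers of multiplicity at most 2.
\end{theo}

\begin{proof}
The upper bound is Proposition \ref{markovupper}. Below the constants may change from line to line. Since $\Gamma\ge0$, parameters too small for the constructions are covered by increasing $C$.

Take the largest $q$ with $1+5q^{2+6q^2}\le N$. A Markov chain is a Markov source of every order, so Proposition \ref{tableprop} gives
\begin{equation}\label{low1}
\Gamma(N,r)\ge\kappa\log\log N-C.
\end{equation}

Next take Example \ref{rooks} with $k=2$ and delete the memory letters. This does not change $S(U')$. The word has length $2q+1$, so we obtain a Markov source of order $2q+1$ on $q^2+2$ letters. By Proposition \ref{rookprop},
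$$
\Hc-\Hw\ge\frac{\frac14\lfloor q/4\rfloor\log q-2q\log3}{2q+1}.
$$
The largest $q$ with $2q+1\le r$ and $q^2+2\le N$ gives
\begin{equation}\label{low2}
\Gamma(N,r)\ge\kappa\log\min\{N,r\}-C.
\end{equation}
Since $\min\{N,r\log N\}\le\min\{N,r\}\log N$, the average of \eqref{low1} and \eqref{low2} proves the theorem.
\end{proof}

\section{Other kinds of entropy function}

The equality \eqref{equal} holds for the whole class of entropies considered by \citet{Sm}. We first show that it fails already for two consecutive letters whenever the conditions on $f$ and $g$ are strict. This covers the Shannon, R\'enyi and Tsallis entropies.

\begin{prop}\label{pairs}
Let $g:[0,1]\to\mathbb R$ be continuous with $g(0)=0$. Assume that $f$ is strictly increasing and $g$ strictly concave, or that $f$ is strictly decreasing and $g$ strictly convex. There are a reversible Markov chain on nine states with positive transition probabilities and a cover $\Q$ such that
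$$
f\Big(\sum_{y,y'}g\big(\Pr(Y_1=y,Y_2=y')\big)\Big)
$$
is smaller for the uniform code than for every partition finer than $\Q$.
\end{prop}

\begin{proof}
The second case reduces to the first on replacing $f(t)$ by $f(-t)$ and $g$ by $-g$. In the first case $g$ is subadditive, so it suffices to compare the inner sums for the uniform code and for selectors.

Let $X=\{0,1,\ldots,8\}$ and $\Q=\{\{0,j\}:j\in[8]\}$. For $0<\e\le1/18$, give mass $\e$ to each pair $(x,x)$, and mass $d:=(1-9\e)/56\ge1/112$ to each pair of different elements of $[8]$. Without the pair $(0,0)$, the inner sum would be $8g(\e)+56g(d)$. Let $g'$ denote the right derivative. For a selector, the pair $(0,0)$ adds
$$
g(2\e)-g(\e)\ge\e g'(2\e).
$$
The uniform code spreads its mass over 64 outputs, so it adds at most $\e\big(\frac18g'(\e)+\frac78g'(d)\big)$. It is enough to find $\e$ with
\begin{equation}\label{slope}
g'(2\e)>\tfrac18g'(\e)+\tfrac78g'(1/112).
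\end{equation}
If $g'(0+)$ is finite, \eqref{slope} holds for all small $\e$ by strict concavity. If it is infinite, there are arbitrarily small $\e$ with $g'(\e)\le4g'(2\e)$, because $g'$ is integrable near 0. These satisfy \eqref{slope} once $g'(2\e)$ is large enough.

There are finitely many selectors. The strict inequality is therefore preserved when we mix the distribution of pairs with a sufficiently small multiple of the uniform one. The resulting positive symmetric distribution defines the required chain.
\end{proof}

For Shannon entropy, Theorem \ref{main} limits the loss to a constant factor. For the other R\'enyi entropies no such limit exists.

\begin{theo}\label{renyi}
Let $\alpha\in(0,\infty)\setminus\{1\}$. For every $B>0$ there are an ergodic Markov source of finite order on a finite alphabet and a cover such that
$$
\Hw_\alpha\le\frac{\max\{2,\alpha\}}{|1-\alpha|}\qquad\text{and}\qquad\Hc_\alpha\ge B.
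$$
\end{theo}

\begin{proof}
We compute the rates by Observation \ref{words}.

Let $\alpha>1$ and take Example \ref{rooks} with $k=2$. By Proposition \ref{rookprop}, for every selector $U'$ is uniformly distributed on at least $q^m$ words. Hence $\Hc_\alpha\ge m\log q/(2L+1)$, which tends to infinity with $q$.

For the uniform code, no point is disclosed with probability $4^{-m}\ge2^{-L}$. On this event $U'$ is determined by the set of occupied lines, which has at most $2^L$ values. So some word has probability at least $2^{-2L}$. It follows that $S_\alpha(U')\le\frac{\alpha}{\alpha-1}2L$ and $\Hw_\alpha\le\frac\alpha{\alpha-1}$.

Now let $\alpha<1$. Fix $k\ge2$ and an integer $M$ with $M^{1-\alpha}\ge k$. Put $q:=kM$ and define $\eta\in(0,1)$ by $\eta^\alpha M^{1-\alpha}=k^\alpha$. The alphabet is $[q]^k\cup\{\#,*\}$, covered by the hyperplanes, $\{\#\}$ and $\{*\}$. Let $\mathcal F$ be the family of all $M$-element subsets of lines parallel to the axes. To form the word $U$, we choose $F\in\mathcal F$ uniformly and write $\#$ followed by $n$ letters which are independent given $F$. Each of them is a uniform point of $F$ with probability $\eta$, and is blank otherwise. The generated source is Markov of order $n+1$.

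For a given code, let $\sigma_F$ be the sum of the $\alpha$-th powers of the output probabilities of one such letter, given $F$. Let $\sigma:=\max_F\sigma_F$. As $t\mapsto t^\alpha$ is increasing and subadditive,
\begin{equation}\label{mixture}
|\mathcal F|^{-1}\sigma^n\le\sum_u\Pr(U'=u)^\alpha\le|\mathcal F|\,\sigma^n.
\end{equation}
The uniform code gives mass $\eta/k$ to each of the $k-1$ hyperplanes containing $F$, and mass $\eta/(kM)$ to each of $M$ other hyperplanes. Thus
$$
\sigma\le1+\eta^\alpha k^{1-\alpha}+\eta^\alpha M^{1-\alpha}k^{-\alpha}\le3.
$$

Consider a selector. Assign each point of the grid to the line through it which is perpendicular to its selected hyperplane. Some line receives at least $q^k/(kq^{k-1})=M$ points, and their hyperplanes are all different. So the selector is injective on some $F\in\mathcal F$, and $\sigma\ge M(\eta/M)^\alpha=k^\alpha$.

The family $\mathcal F$ does not depend on $n$. For sufficiently large $n$, \eqref{mixture} therefore gives
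$$
\Hw_\alpha\le\frac2{1-\alpha},\qquad\Hc_\alpha\ge\frac{\alpha\log k-1}{1-\alpha}.
$$
Since $k$ is arbitrary, the proof is complete.
\end{proof}

\section{Conclusion}

For sources with memory, random letter-by-letter coding can be cheaper than coding by any partition. In Shannon entropy rate it saves at most the fraction $1/e$ of the classical cost, and second-order Markov sources come arbitrarily close to this saving. For Markov chains with $N$ states the largest saving is of order $\log\log N$ bits per letter. For every other finite positive R\'enyi order the ratio of the two rates is unbounded. We have not determined the optimal factor for first-order chains, nor whether the additional bit in the estimate $\Hc\le c_k\Hw+1$ can be removed.

\end{document}
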